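# Critical Points and Global Solutions in Sparse Switching Times Optimization with a Regular Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study switching times optimization with boundary conditions, switching costs and dwell times, over mode sequences of arbitrary length. We assume that the data are smooth and that the relaxed problem has a bounded sublevel set and a unique nondegenerate solution. This solution is assumed to consist of finitely many regularly joined bang arcs and $q\ge1$ first-order singular arcs, each mixing two modes. In the absence of dwell times, we determine all critical points whose cost lies within a fixed distance of the relaxed value. They are indexed by the numbers of switches on the singular arcs, and their cost is a smooth function of the reciprocals of these numbers. For $q=1$, each is the unique global minimizer for its number of switches. For small switching costs, every global solution is among at most $2^{q+1}$ candidates, obtained by rounding explicit integrals of Lie brackets and solving a system of fixed dimension. We also find the exact leading term of the loss caused jointly by small switching costs and dwell times.

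**Keywords:** Switching time optimization, switching cost, dwell time, singular arcs, global optimality, billiard maps.

## 1 Introduction

A switched system is steered by choosing which of finitely many vector fields to follow, and for how long. Switching times optimization fixes a sequence of modes and optimizes their durations. De Marchi [8] made the sequence part of the optimization by charging for each nonzero duration, included dwell times and boundary conditions, and proposed an augmented Lagrangian method for finding critical points. The quality of those points was left open. Following Sager [15], that paper observes that the formulation is likely to create local minima, and it names sharper optimality concepts and the escape from local minima as open challenges.

The difficulty is pronounced when the relaxed problem has singular arcs. The number of switches then grows without bound as their cost vanishes, and the second-order theory of a fixed bang-bang extremal [1] does not apply. Convergence for vanishing switching costs is classical [6]. Rounding gives upper bounds on the loss caused by a grid or a dwell time [16, 18], and upper bounds are known for total variation penalties in Fuller-type problems [5]. These results neither identify the optimal schedule nor describe the critical points. In quantum control, the approach of optimized bang-bang controls to a singular control has been observed numerically [4]. The closest precise results concern a model of microstructure whose sharp-interface version is a switched scalar integrator with quadratic cost. There, periodicity of minimizers, the exponent $2/3$ and the slowly varying period are known [14, 2].

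This paper treats nonlinear systems of any dimension and with any number of modes, under Assumptions (A1)–(A3) of Section 3. They require a unique nondegenerate relaxed solution with finitely many bang arcs and two-mode, first-order singular arcs. To the $l$-th singular arc, with modes $i,j$ and costate $p$, we attach the number

$$L_l=\int\frac{(a_ia_j)^{2/3}}{a_i+a_j}\,dt,\qquad a_i=p\cdot[f_i,[f_i,f_j]],\quad a_j=p\cdot[f_j,[f_j,f_i]].$$

Theorem 1 lists all critical points in a fixed sublevel set, over all mode sequences. Each is determined by its numbers $N_l$ of switches on the singular arcs, and it exceeds the relaxed value by $\sum_l L_l^3/(6N_l^2)$ to leading order. In this sublevel set, a critical point can therefore be suboptimal only by having the wrong integers $N_l$. Theorem 2 supplies the right ones for small switching costs. They are obtained by rounding $L_l/(3\bar\sigma_l)^{1/3}$, where $\bar\sigma_l$ is the mean cost of the two modes, with an explicit shift if the arc reaches the final time. Theorem 3 gives the exact leading term of the optimal value when small dwell times are active as well.

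The proofs rest on the observation that successive switches of a critical point behave like the reflections of a nearly grazing billiard trajectory. The underlying singularity is the fold in Kupka's classification of extremals [10], and it is a pair of glancing hypersurfaces in the sense of Melrose [13]. We borrow from billiards the normal form of Lazutkin [11] and the interpolation idea behind the expansion of Marvizi and Melrose [12], and we prove the versions needed here. They turn an optimality system of growing dimension into a regular perturbation of the shooting equations of the relaxed problem.

## 2 Preliminaries and Notation

Smooth means $C^\infty$. A function is *flat* at $\varepsilon=0$ if all its derivatives, including the zeroth, vanish there. The flow of a vector field $X$ is $e^{\tau X}$, and $[f,g]:=Dg\,f-Df\,g$. Given smooth modes $f_1,\dots,f_M$ on $\mathbb R^n$, we work with points $z=(t,x,p)\in\mathbb R^{1+2n}$ and set

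$$H_k:=p\cdot f_k(x),\qquad X_k:=\big(1,\ f_k(x),\ -Df_k(x)^\top p\big),\qquad \theta_k:=p\cdot dx-H_k\,dt .$$

Vector fields act on functions by differentiation, so $X_k(p\cdot g)=p\cdot[f_k,g]$. Both $\theta_k(X_k)$ and $d\theta_k(X_k,\cdot)$ vanish. Hence, if a point $z$ and a time $\tau$ depend smoothly on parameters, the pullbacks satisfy

$$(e^{\tau X_k}z)^*\theta_k=z^*\theta_k. \tag{1}$$

For an ordered pair of modes $(i,j)$, define

$$\varphi:=H_j-H_i,\quad v:=p\cdot[f_i,f_j],\quad a_i:=p\cdot[f_i,[f_i,f_j]],\quad a_j:=p\cdot[f_j,[f_j,f_i]], \tag{2}$$

and put $\hat a_i:=a_i$, $\hat a_j:=-a_j$. Then $X_k\varphi=v$ and $X_kv=\hat a_k$ for $k\in\{i,j\}$. The Jacobi identity gives

$$X_ja_i+X_ia_j=p\cdot[[f_j,f_i],[f_i,f_j]]=0. \tag{3}$$

Let $\Gamma:=\{\varphi=0\}$, $\Sigma:=\{v=0\}$ and $\Lambda:=\Gamma\cap\Sigma$. Since $\theta_j=\theta_i-\varphi\,dt$, the two forms agree on $\Gamma$. Where $a_i,a_j>0$, we set

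$$c:=(a_ia_j)^{1/3},\qquad Y:=c\Big(\frac{X_i}{a_i}+\frac{X_j}{a_j}\Big),\qquad \rho:=\frac{c^2}{a_i+a_j},\qquad \zeta_k:=-\frac{2\hat a_k\varphi}{c^2}. \tag{4}$$

These objects do not depend on the order of the pair. In this region $d\varphi\ne0$, because the Hamiltonian field $X_j-X_i$ of $\varphi$ satisfies $(X_j-X_i)v\neq0$. As $X_i\varphi=0\ne X_iv$ on $\Lambda$, the hypersurfaces $\Gamma$ and $\Sigma$ meet transversally. The field $Y$ is tangent to $\Lambda$, and $Yt=1/\rho$.

## 3 Problem Reformulation

Let $T>0$, a smooth Mayer cost $m(x_0,x_T)$ and smooth boundary conditions $b(x_0,x_T)\in\mathbb R^{n_b}$ be given. A *schedule* consists of an initial state, a *word* $(k_1,\dots,k_K)$ of any length with distinct consecutive modes, and positive durations $d_1,\dots,d_K$ with sum $T$. Its trajectory must exist on $[0,T]$ and satisfy $b(x(0),x(T))=0$. We write $J:=m(x(0),x(T))$. Given switching costs $\sigma_k\ge0$ and dwell times $\underline d_k\ge0$, the problem is to

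$$\text{minimize }\ J+\sum_{s=1}^K\sigma_{k_s}\quad\text{over all schedules with }d_s\ge\underline d_{k_s}\text{ for all }s. \tag{P1}$$

This is the problem of [8], with mode-dependent costs and dwell times, for an arbitrarily long cyclic mode sequence. One only has to delete zero durations and merge equal neighbors.

### 3.1 Criticality

Let $u_k(t)$ be the indicator of mode $k$. Given multipliers $(\lambda_0,\lambda)\neq0$, put $\ell:=\lambda_0m+\lambda\cdot b$ and consider

$$\dot p=-\sum_ku_kDf_k(x)^\top p,\qquad p(0)=-\nabla_{x_0}\ell,\qquad p(T)=\nabla_{x_T}\ell. \tag{5}$$

A schedule is *critical* if, for some multipliers, (5) has a solution whose Hamiltonian $\sum_ku_kH_k$ does not jump at any switch. These are the Fritz John conditions for minimizing $J$ over the initial state and the switching times. They hold at every solution of (P1), and at every critical point in the sense of [8], at which the dwell-time bounds are inactive.

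### 3.2 Relaxation

The relaxed problem is to

$$\text{minimize }J\quad\text{subject to}\quad \dot x=\sum_ku_kf_k(x),\quad u\ge0,\quad \sum_ku_k=1,\quad b(x(0),x(T))=0. \tag{P2}$$

We consider the following assumptions.

**(A1)** Problem (P2) has a unique solution $(\bar x,\bar u)$, with value $\bar J$. For some $\delta_0>0$, its feasible trajectories with $J\le\bar J+\delta_0$ are uniformly bounded.

**(A2)** There is a solution $\bar p$ of (5) along $(\bar x,\bar u)$, with multipliers $(1,\bar\lambda)$, such that $\bar u(t)$ is supported on $I(t):=\arg\min_kH_k(\bar z(t))$, where $\bar z(t):=(t,\bar x(t),\bar p(t))$. The interval $[0,T]$ splits into finitely many maximal arcs of positive length, of which $q\ge1$ are singular and the others are bang, as follows.

- In the interior of a bang arc, $I(t)$ is a fixed singleton.
- On a closed singular arc, $I(t)=\{i,j\}$ is a fixed pair and $a_i,a_j>0$.
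- Where two bang arcs meet, their modes $i,j$ differ, $I(t)=\{i,j\}$ and $v\ne0$.
- $I(0)$ is a singleton. Either $I(T)$ is a singleton, or the last arc is singular and $g:=f_j-f_i$ satisfies, near $(\bar x(0),\bar x(T))$,

$$D_{x_T}m\;g(x_T)=0,\qquad D_{x_T}b\;g(x_T)=0. \tag{6}$$

In the latter case we call the last arc *terminal*. Condition (6) holds, for example, when the final state is free and $J$ is the integral of a mode-independent running cost.

On a singular arc $\varphi=v=0$, and differentiating $v$ gives $\bar u_ia_i=\bar u_ja_j$. Thus $\bar z$ follows $\rho Y$ on $\Lambda$, and

$$\bar u_k=c\rho/a_k\in(0,1),\qquad L_l:=\int_{\text{singular arc }l}\rho(\bar z(t))\,dt,\quad l=1,\dots,q. \tag{7}$$

The adjacent bang arcs use modes from $\{i,j\}$. We name the pair so that the preceding bang arc uses $i$.

### 3.3 Shooting

Near each singular arc fix a smooth retraction $R$ onto $\Lambda$. Let $\xi$ collect $x_0,p_0,\lambda$ and one length for each arc. Starting from $(0,x_0,p_0)$, follow $X_k$ on a bang arc for the given length. On singular arc $l$, whose length we call $r_l$, apply $z\mapsto e^{r_lY}Rz$. The *shooting equations* $G_0(\xi)=0$ are:

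- $\varphi=0$ where two bang arcs meet;
- $v=0$ and $\zeta_i=0$ on entering a singular arc;
- the *endpoint equations*, namely final time $T$, $b=0$, and the boundary conditions in (5) with $\lambda_0=1$.

The relaxed solution gives a zero $\bar\xi$, with $r_l=L_l$.

A terminal arc needs one adjustment. By (6), the condition on $p(T)$ implies $z(T)\in\Gamma$. Differentiating (6) shows that the endpoint equations have zero derivative when the final point moves along $X_j-X_i=(0,g,-Dg^\top p)$. It also gives $-Dg^\top p=\nabla_{x_T}^2\ell\,g$ at $\bar z(T)$. Since $X_j-X_i\neq0$ there, we have $g(\bar x(T))\ne0$. We omit the component of the condition on $p(T)$ along this vector. When the other components hold, the omitted residual is $O(|\varphi(z(T))|)$, by (6).

In either case the system is square, and we assume:

**(A3)** The matrix $DG_0(\bar\xi)$ is invertible.

**Note 1.** The inequalities $a_i,a_j>0$ are the strengthened generalized Legendre–Clebsch condition with an unsaturated singular control. Assumption (A3) is the usual well-posedness condition for indirect shooting; see [3] for its relation to second-order sufficient conditions. The assumptions exclude Fuller chattering and arcs mixing three or more modes. The latter are subject to Goh's condition, which is nongeneric [7].

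Assumptions (A1)–(A3) stand throughout Sections 4 and 5.

## 4 Critical Points with Many Switches

### 4.1 Passage along a Singular Arc

Let $\gamma$ be a compact piece of a singular arc of $\bar z$, with initial point $\bar w$ and $L:=\int_\gamma\rho\,dt$. It is embedded, because $t$ is a coordinate. We work in a small neighborhood of $\gamma$ and use flow-box coordinates on $\Lambda$, in which $Y$ is constant. The pair $(R,\zeta_i)$ gives coordinates on $\Sigma$.

Let $\pi_k$ be the projection onto $\Sigma$ along the orbits of $X_k$. For $z\in\Gamma$, the function

$$\tau^{-1}\varphi(e^{\tau X_k}z)=v+\tfrac12\hat a_k\tau+\tfrac16(X_k\hat a_k)\tau^2+O(\tau^3)$$

is smooth. It has a unique small root $\tau_k(z)=-2v/\hat a_k+O(v^2)$, which is smooth in $z$. The map $\iota_kz:=e^{\tau_k(z)X_k}z$ is an involution of $\Gamma$. It fixes $\Lambda$, reverses the sign of $v$, and satisfies $\pi_k\iota_k=\pi_k$.

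Suppose that a trajectory switches from $i$ to $j$ at $z\in\Gamma$ with $v>0$, and then switches at every zero of $\varphi$. Its next two switches are $\iota_jz$ and $Bz$, where $B:=\iota_i\iota_j$.

**Lemma 1.** *There is a smooth function $\beta=v/c+O(v^2)$ on $\Gamma$ with $\beta^2=\zeta_i\circ\pi_i$. The functions $w:=R\pi_i$ and $\beta$ are coordinates on $\Gamma$ near $\gamma$, and*

$$\iota_i(w,\beta)=(w,-\beta),\qquad B(w,\beta)=\big(w+2\beta Y+O(\beta^2),\ \beta+O(\beta^3)\big). \tag{8}$$

*Proof.* Along $X_k$ we have $d\varphi/dv=v/\hat a_k$. Hence, on $\Gamma$,

$$\zeta_k\circ\pi_k=(v/c)^2(1+O(v)), \tag{9}$$

with a smooth last factor. The square root $\beta$ with the sign of $v$ is therefore smooth. On $\Lambda$ the map $w$ is the identity, and $\beta$ vanishes to first order, so $(w,\beta)$ are coordinates. The formula for $\iota_i$ follows from $\pi_i\iota_i=\pi_i$.

Inserting the equation for $\tau_k$ into the Taylor expansion of $v$ gives

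$$v(\iota_kz)=-v+\tfrac16(X_k\hat a_k)\tau_k^2+O(v^3)=-v\big(1+\tfrac13\tau_kX_k\log a_k+O(v^2)\big).$$

The two durations in $B$ are $2v/a_j$ and $2v/a_i$, up to $O(v^2)$. Consequently $Bz=z+2(v/c)Y+O(v^2)$ and

$$v(Bz)=v\Big(1+\frac{2v}3\Big(\frac{X_ia_i}{a_i^2}+\frac{X_ja_j}{a_j^2}\Big)+O(v^2)\Big).$$

By (3), the factor multiplying $v$ equals $1+2(v/c)\,Y\log c+O(v^2)$, which is $c(Bz)/c(z)+O(v^2)$. Thus $B$ changes $v/c$ by $O(v^3)$. It changes $v^2$ times any smooth function by $O(v^3)$ as well, so the same holds for $\beta$. The formula for $w$ follows because $Y$ is tangent to $\Lambda$. □

Define $A(w,r,\eta)$ as the point of $\Sigma$ with $R=w$ and $\zeta_i=r^2\eta$. The next lemma replaces $N$ switches by a single map that is smooth in $\eta=N^{-2}$.

**Lemma 2.** *Fix a parity, and let $k=i$ if it is even and $k=j$ if it is odd. There is a smooth map $F(w,r,\eta)\in\Sigma$, defined for $w\in\Lambda$ near $\bar w$, $r$ near $[0,L]$ and $\eta$ near $0$, such that the following hold for all large $N$ of that parity.*

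*(a) $F(w,r,0)=e^{rY}w$ and $\zeta_k(F)=r^2\eta+O(\eta^2)$.*

*(b) Let $r>0$. Start at $A(w,r,N^{-2})$ in mode $i$ and switch at each of the next $N$ zeros of $\varphi$. The trajectory then meets $\Sigma$ at $F(w,r,N^{-2})$. At these switches, $|v|/c=(1+O(1/N))\,r/N$.*

*(c) The form $\Theta:=F^*\theta_k-A^*\theta_i$ equals $(r^3/6+O(\eta))\,d\eta+\Theta'$. Here $\Theta'$ has no $d\eta$ term, and its coefficients vanish at $\eta=N^{-2}$ and are flat at $\eta=0$.*

*(d) There is a smooth map $E(w,r,\varepsilon)\in\Gamma$ which equals $e^{sX_k}F(w,r,\varepsilon^2)$ for $\varepsilon\geq0$, where $s=\varepsilon rc/a_k+O(\varepsilon^2)$ is smooth. For $\varepsilon=1/N$, it is the first zero of $\varphi$ after the switches in (b).*

*Proof. Interpolation.* Substitute $\beta=\varepsilon r$ in (8). This gives a smooth family

$$B_\varepsilon(w,r)=(w+2\varepsilon rY,\ r)+O(\varepsilon^2).$$

There is a smooth family of vector fields $Y_\varepsilon$, with $Y_0=(rY,0)$, such that $B_\varepsilon-e^{2\varepsilon Y_\varepsilon}$ is flat at $\varepsilon=0$. This is the modified equation of [9, Ch. IX]: a defect $\varepsilon^{s+1}D$ is removed by adding $\varepsilon^sD/2$ to $Y_\varepsilon$, and Borel's lemma realizes the resulting formal series.

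Both maps, and their inverses, are $O(\varepsilon)$-close to the identity in every $C^s$ norm. The discrete Gronwall inequality, applied to the iterates and successively to their derivatives, gives

$$\|B_\varepsilon^{\mu}-e^{2\mu\varepsilon Y_\varepsilon}\|_{C^s}=O(|\varepsilon|^{s})\quad\text{for every }s. \tag{10}$$

This holds on the stated domain, uniformly for integers $\mu$ of either sign with $0\le2\mu\varepsilon\le1+|\varepsilon|$.

Let $\epsilon_0\in\{0,1\}$ be the parity. For positive or negative $N$ of that parity, put

$$Z_N(w,r):=B^{(N-\epsilon_0)/2}(w,r/N).$$

Let $Z(w,r,\varepsilon)$ be $e^{(1-\epsilon_0\varepsilon)Y_\varepsilon}(w,r)$ with its second component multiplied by $\varepsilon$. By (10), $Z_N-Z(\cdot,1/N)$ decays faster than any power of $|N|$, in every $C^s$ norm.

Take a smooth function $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and add to $Z$ the sum

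$$\sum_{N}\chi\big(N^2(\varepsilon-1/N)\big)\,\big(Z_N-Z(\cdot,1/N)\big)$$

over large positive $N$ of the given parity. The supports are disjoint, and the sum is smooth and flat at $\varepsilon=0$. We may thus assume that $Z(\cdot,1/N)=Z_N$ for these $N$.

*Evenness.* Since $B^{-1}\iota_i=\iota_iB$, we have $Z_{-N}=\iota_iB^{\epsilon_0}Z_N=\iota_kZ_N$. Hence $\pi_kZ_{-N}=\pi_kZ_N$. It follows that $\pi_kZ(\cdot,\varepsilon)-\pi_kZ(\cdot,-\varepsilon)$ decays faster than any power along $\varepsilon=1/N$. All odd Taylor coefficients of $\pi_kZ$ in $\varepsilon$ therefore vanish, and $\pi_kZ(\cdot,|\varepsilon|)$ is smooth and even. A smooth function that is even in $\varepsilon$ is a smooth function of $\varepsilon^2$ [17]. We can thus write

$$\pi_kZ(w,r,|\varepsilon|)=F(w,r,\varepsilon^2).$$

The $\beta$-coordinate of $Z$ is $\varepsilon r+O(\varepsilon^2)$, so (9) gives (a). In (b), the first switch is $(w,r/N)$. The point $Z_N$ is the $N$-th zero of $\varphi$ for odd $N$, and the next zero for even $N$. Together with (8), this gives (b). For (d), take $E=Z$ in the even case and $E=\iota_jZ$ in the odd case.

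*The form $\Theta$.* For $\eta=N^{-2}$, the point $F$ is obtained from $A$ by flows of $X_i$ and $X_j$ joined on $\Gamma$. By (1), the $dw$ and $dr$ coefficients of $\Theta$ vanish at these values of $\eta$. They are therefore flat at $\eta=0$.

Let $C$ be the coefficient of $d\eta$. At $\eta=0$ we have $\partial_rA=0$ and $\partial_rF=Y$, so

$$\partial_rC=d\Theta(\partial_r,\partial_\eta)=d\theta_k(Y,\partial_\eta F).$$

From $d\theta_i=d\theta_j+d\varphi\wedge dt$ we obtain, at points of $\Lambda$,

$$d\theta_i(Y,\cdot)=-\frac c{a_j}d\varphi=\tfrac12d\zeta_i,\qquad d\theta_j(Y,\cdot)=\frac c{a_i}d\varphi=\tfrac12d\zeta_j.$$

By (a), $\partial_rC=r^2/2$ at $\eta=0$. For $r=0$ we have $F=A=w$ at every $\eta=N^{-2}$, so $C(w,0,0)=0$. This proves (c). □

### 4.2 Localization

A set of *pins* consists of the midpoints of the bang arcs and finitely many times, possibly none, interior to singular arcs. The pins cut $(0,T)$ into open *windows*. A schedule is *critical between pins* if it satisfies the definition of criticality, except that the Hamiltonian may jump at pins.

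**Lemma 3.** *Fix pins and a schedule with $J\le\bar J+\delta_0$. Consider all schedules whose word in each window is a subsequence of the given schedule's word in that window. On this class $J$ attains its minimum, and every minimizer is critical between pins.*

*Proof.* Parametrize the class by the initial state and by nonnegative durations of the letters in each window. The relevant sublevel set is compact by (A1). Small feasible changes of the initial state, and of the switching times that are not pins, stay in the class. The Fritz John conditions for these variables give the claim. □

**Lemma 4.** *Fix pins, and consider a sequence of schedules that are critical between pins and satisfy $J\to\bar J$.*

*(a) Eventually $\lambda_0\ne0$. With the normalization $\lambda_0=1$, we have $\lambda\to\bar\lambda$ and $z\to\bar z$ uniformly.*

*(b) Eventually the switches consist of one for each junction of two bang arcs, converging to it, and one group for each singular arc. Within a group, the two modes of the arc alternate and every switch that is not at a pin lies on $\Gamma$. The times of the group converge to the time interval of the arc in the Hausdorff distance.*

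*(c) Suppose that $N$ consecutive switches of a group lie on $\Gamma$, and that their first and last times tend to $t'<t''$. Name the modes so that the first switch is from $i$ to $j$, and let $(w,\beta)$ be its coordinates. Then the others are obtained by applying $\iota_j$ and $\iota_i$ alternately, and $N\beta\to\int_{t'}^{t''}\rho\,dt$.*

*Proof.* (a) By (A1) and weak-$*$ compactness, $J\to\bar J$ alone implies that $x\to\bar x$ uniformly and $u\to\bar u$ weakly-$*$. Normalize $|(\lambda_0,\lambda)|=1$ and pass to a subsequence along which the multipliers converge. We keep the names $(\lambda_0,\lambda)$ for the limit.

The costates converge uniformly to a solution $p$ of (5) along $(\bar x,\bar u)$. Along a further subsequence, the Hamiltonians converge to a function $H(t)$ that is constant on each window. Passing to the limit gives

$$\bar u_k\,\big(H_k(\bar x,p)-H\big)=0\quad\text{almost everywhere, for every }k.$$

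Near each pin some $\bar u_k$ is positive, so $H$ has no jumps and is constant. The same relation holds for $\bar p$, with the constant $\bar H=\min_kH_k(\bar z(t))$.

For small $s$, consider the costate $\bar p+s(p-\lambda_0\bar p)$, with multipliers $(1,\bar\lambda+s(\lambda-\lambda_0\bar\lambda))$. It satisfies (5). It has $\varphi=0$ at junctions of bang arcs and along singular arcs. On singular arcs it therefore follows $\rho Y$, as in the derivation of (7). We obtain a continuous curve of zeros of $G_0$ through $\bar\xi$, and by (A3) this curve is constant. Thus $\lambda=\lambda_0\bar\lambda$, which forces $\lambda_0\ne0$. Since the subsequence was arbitrary, (a) follows. The normalized Hamiltonians converge uniformly to $\bar H$.

(b) On a compact set of times where $k\notin I(t)$, we have $H_k(\bar z)>\bar H$, so mode $k$ is eventually unused there. Away from junctions and singular arcs, the schedule thus agrees with $\bar u$. Near them only two modes occur, and continuity of the Hamiltonian puts each switch that is not at a pin on $\Gamma$.

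Near a junction of bang arcs, $\varphi$ is strictly monotone, so there is exactly one switch. On a singular arc, weak convergence and $0<\bar u_i<1$ force a switch in every fixed subinterval eventually.

(c) Successive switches are $o(1)$ apart in time and lie within $o(1)$ of the singular arc. Each duration is therefore the small root $\tau_k$, and its positivity gives $\beta>0$. Let $y$ be a flow-box coordinate with $Y=\partial_y$. By (8), each application of $B$ increases $y$ by $2\beta(1+o(1))$ and changes $\log\beta$ by $O(\beta^2)$, where $\beta$ is the current value. The total increase of $y$ tends to $\int_{t'}^{t''}\rho\,dt$. Since $\beta=o(1)$ uniformly, the total change of $\log\beta$ is $o(1)$, and the claim follows. □

### 4.3 Classification

Call $N=(N_1,\dots,N_q)$ *admissible* if, for each nonterminal singular arc, $N_l$ is even when the adjacent bang arcs have the same mode and odd otherwise. Both parities are allowed on a terminal arc.

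Set $\nu_l:=0$ on nonterminal arcs. On a terminal arc, set $\nu_q:=\bar u_i(T)$ if $N_q$ is even and $\nu_q:=\bar u_j(T)$ if it is odd. Write $1/N:=(1/N_1,\dots,1/N_q)$.

**Theorem 1** (Critical points)**.** *Let (A1)–(A3) hold. There are $\delta>0$, $N_0$, and a critical schedule $S_N$ for each admissible $N$ with $\min_lN_l\ge N_0$, such that the following hold.*

*(i) $S_N$ has one switch for each junction of bang arcs and $N_l$ alternating switches for singular arc $l$. Every critical schedule with $J\le\bar J+\delta$, whatever its word, is one of the $S_N$.*

*(ii) For each admissible choice of parities, $J(S_N)=V(1/N)$ with a function $V$ that is smooth near $0\in\mathbb R^q$ and even in the variable of each nonterminal arc. Moreover,*

$$V(\varepsilon)=\bar J+\sum_{l=1}^q\frac{L_l^3\,\varepsilon_l^2}{6(1+\nu_l\varepsilon_l)^2}+O(|\varepsilon|^4). \tag{11}$$

*The cost $J(S_N)$ is strictly decreasing in each $N_l$.*

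*(iii) $S_N$ is a strict local minimizer of $J$ among schedules with its word. If $q=1$, it is the unique global minimizer of $J$ among all schedules with at most as many switches.*

*Proof. Existence.* Fix the parities and modify the shooting equations on each singular arc. Replace $e^{r_lY}Rz$ by $F(Rz,r_l,\varepsilon_l^2)$, or by $E(Rz,r_l,\varepsilon_l)$ on a terminal arc. Replace the entry equation $\zeta_i=0$ by $\zeta_i=r_l^2\varepsilon_l^2$.

The resulting system $G(\xi,\varepsilon)=0$ is smooth, and $G(\cdot,0)=G_0$. By (A3), it has a locally unique smooth solution $\xi(\varepsilon)$. For nonterminal arcs, the solution is a smooth function of $\varepsilon_l^2$. Let $V(\varepsilon)$ be the value of $m$ at its endpoints.

For $\varepsilon=1/N$, Lemma 2(b) and (d) turn the solution into a schedule $S_N$ with positive durations. All its switches lie on the respective sets $\Gamma$. On a terminal arc, the omitted endpoint equation holds because $E\in\Gamma$. Hence $S_N$ is critical.

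*Completeness.* Use only the midpoints of bang arcs as pins, and take any sequence as in Lemma 4. Eventually there are no switches at pins. Let $N_l$ count the switches of group $l$, and put $r_l:=N_l\beta$, with $\beta$ taken at its first switch. Measure the adjacent bang lengths up to the projections of the first and last switches onto $\Sigma$.

This gives a zero $\xi$ of $G(\cdot,1/N)$. On a terminal arc we use here that $z(T)\in\Gamma$, so that $z(T)$ is the point $E$. By Lemma 4, $\xi\to\bar\xi$ and every $N_l\to\infty$. Local uniqueness identifies the schedule with $S_N$. Arguing by contradiction, we conclude:

(∗) For every large $N_0$ there is $\delta\in(0,\delta_0]$ such that each schedule that is critical between these pins and has $J\le\bar J+\delta$ is an $S_N$ with $\min_lN_l\ge N_0$.

This proves (i).

*Cost.* Along $\xi(\varepsilon)$, the endpoint equations give $dV=p(T)\cdot dx_T-p_0\cdot dx_0$. Time is fixed at both ends, so this is the difference of the forms $\theta_k$ there. By (1), bang arcs and their junctions contribute nothing to this difference. Thus, for $\varepsilon\ge0$,

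$$dV=\sum_l\Theta_l=\sum_l\Big(\tfrac13r_l^3\varepsilon_l+O(\varepsilon_l^3)\Big)d\varepsilon_l+\sum_l\Theta_l'. \tag{12}$$

For nonterminal arcs, $\partial_{\varepsilon_l}\xi(0)=0$. For a terminal arc, Lemma 2(d) gives $\partial_{\varepsilon}E=L_q(c/a_k)X_k$ at the relaxed solution. Since $\rho Y$ is a convex combination of $X_i$ and $X_j$, (7) shows that this vector is $\nu_qL_qY$ plus a multiple of $X_j-X_i$. The endpoint equations have zero derivative along the latter. Hence $\partial_{\varepsilon_q}G=\nu_qL_q\,\partial_{r_q}G$ at $(\bar\xi,0)$.

In all cases, therefore,

$$r_l=L_l(1-\nu_l\varepsilon_l)+O(|\varepsilon|^2).$$

Substituting into (12) and integrating gives

$$V=\bar J+\tfrac16\sum_lL_l^3(\varepsilon_l^2-2\nu_l\varepsilon_l^3)+O(|\varepsilon|^4),$$

which is (11).

*Monotonicity.* For a nonterminal arc, $V$ is smooth in $\varepsilon_l^2$, with derivative close to $L_l^3/6>0$.

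For a terminal arc, fix the integers $N_1,\dots,N_{q-1}$. Then $\Theta_l'=0$ for $l<q$. Let $V^0$ and $r^0$ be the values of $V$ and $r_q$ at $\varepsilon_q=0$. They do not depend on the parity of $N_q$. By smoothness, $r_q=r^0\big(1-(\nu_q+O(|\varepsilon|))\varepsilon_q\big)$. Integrating (12) in $\varepsilon_q$ gives

$$J(S_N)=V^0+\frac{(r^0)^3}{6\,(N_q+\nu_q+O(|\varepsilon|))^2}.$$

When $N_q$ increases by one, $N_q+\nu_q$ increases by at least $2\min\{\bar u_i(T),\bar u_j(T)\}>0$. This completes (ii).

*Minimality.* Apply (∗) with a threshold beyond which monotonicity holds, and call the resulting constant $\delta_1$. Choose $N_0$ so large that $J(S_N)\le\bar J+\delta_1$ whenever $\min_lN_l\ge N_0$. Then take $\delta$ from (∗) for this $N_0$.

Apply Lemma 3 to $S_N$. Every minimizer is some $S_{N'}$ with $N'\le N$ componentwise, so $N'=N$ by monotonicity. The class in Lemma 3 contains all nearby schedules with the same word, which gives strict local minimality.

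If $q=1$, minimize instead over all schedules with at most as many switches as $S_N$. A minimizer exists by (A1) and is critical. It is therefore $S_{N'}$ with $N'\le N$, and again $N'=N$. □

**Note 2.** Suppose that two singular arcs with the same pair of modes are separated by a single bang arc. Moving two switches from one arc to the other does not change the word. A long word then carries many strict local minimizers with different costs. Theorem 1 shows that reallocating switches among singular arcs is the only source of such multiplicity in the sublevel set.

## 5 Global Solution

### 5.1 Algorithm

For positive switching costs, define on singular arc $l$, with modes $i$ and $j$,

$$\bar\sigma_l:=\frac{\sigma_i+\sigma_j}2,\qquad N_l^\star:=\frac{L_l}{(3\bar\sigma_l)^{1/3}}. \tag{13}$$

**Algorithm 1**

*Input:* the relaxed solution $\bar\xi$ and the switching costs.

1. Compute $L_l$ and $N_l^\star$ from (7) and (13).
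2. List the admissible $N$ with $|N_l+\nu_l-N_l^\star|<3/2$ for all $l$.
3. For each of them, solve $G(\xi,1/N)=0$ by Newton's method, starting from $\bar\xi$.
4. Return the schedule with the least total cost.

The list has at most $2^{q+1}$ entries, and the dimension of $\xi$ does not depend on $N$. The interpolation in Lemma 2 need not be computed. At $\varepsilon=1/N$, one evaluates $G$ by integrating the state and costate equations and switching at successive zeros of $\varphi$.

### 5.2 Optimal Number of Switches

**Theorem 2** (Global solution)**.** *Let (A1)–(A3) hold. Let $\sigma_k=h^3\hat\sigma_k$ with fixed $\hat\sigma_k>0$, and let the dwell times be $o(h)$. For small $h>0$, problem (P1) has a global solution, and every global solution is an $S_N$ with*

$$|N_l+\nu_l-N_l^\star|\le1+O(h),\qquad l=1,\dots,q. \tag{14}$$

*The optimal value is*

$$\bar J+\frac12\sum_lL_l(3\bar\sigma_l)^{2/3}+O(h^3).$$

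*The Newton iterations in Algorithm 1 converge quadratically, with constants independent of $h$, and the best of their limits is a global solution.*

*Proof.* First omit the dwell times. Within a parity class, the total cost of $S_N$ is $V(1/N)+\sum_l\bar\sigma_lN_l$ plus a constant of size $O(h^3)$. Taking $N=N^\star+O(1)$ shows that the infimum is at most $\bar J+O(h^2)$.

Positive switching costs bound the length of competing words, and deleting intervals does not increase the switching cost. By (A1), a solution exists. Every solution is critical, so it is an $S_N$ by Theorem 1. By (11) and the cost bound, every $N_l$ is of exact order $1/h$.

Put $y:=N_l+\nu_l$ and change $N_l$ by $\pm2$. The remainder in (11) is smooth with gradient $O(|\varepsilon|^3)$, so it changes by $O(h^5)$. The total cost therefore changes by

$$\frac{L_l^3}6\Big(\frac1{(y\pm2)^2}-\frac1{y^2}\Big)\pm2\bar\sigma_l+O(h^5)=\pm2\bar\sigma_l\Big(1-\Big(\frac{N_l^\star}{y\pm1}\Big)^3\Big)+O(h^5).$$

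Both changes are nonnegative, which gives (14). Substitution into (11) gives the optimal value.

By Lemma 2(b), all durations of these solutions, and of the other candidates in Algorithm 1, are bounded below by a positive multiple of $h$. Dwell times of size $o(h)$ thus do not change the solution set.

Finally, $G$ is smooth near $(\bar\xi,0)$, the inverse of $D_\xi G$ is uniformly bounded there, and $\xi(1/N)-\bar\xi=O(h)$. The local convergence theorem for Newton's method applies uniformly in $h$. □

On a nonterminal arc, (14) determines $N_l$ exactly. It is the admissible integer nearest to $N_l^\star$, unless $N_l^\star$ lies within $O(h)$ of a tie.

### 5.3 Active Dwell Times

Dwell times of order $h$ change the local frequency of switching. To control that frequency, fix pins inside the singular arcs. They cut the singular arcs into *pieces* $W$, and we put $L_W:=\int_W\rho\,dt$.

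**Lemma 5.**

*(a) Consider any sequence of schedules with $J\to\bar J$. For each piece $W$, count the intervals of mode $i$ and those of mode $j$ that meet its window, and let $n_W$ be twice the smaller count. Then*

$$J-\bar J\ge(1-o(1))\sum_W\frac{L_W^3}{6n_W^2}.$$

*(b) Given constants $\beta_W>0$, there are schedules, for small $h>0$, with $L_W/(h\beta_W)+O(1)$ alternating switches for each piece, $O(1)$ other switches, and*

$$J=\bar J+\frac{h^2}6\sum_WL_W\beta_W^2+o(h^2).$$

*Their intervals corresponding to bang arcs have lengths bounded away from zero. Any other intervals of mode $k$ converging to a time $t$ have length at least $(2-o(1))\,h\,\bar u_k(t)\min_W\beta_W/\rho(t)$, the minimum being over the closed pieces that contain $t$.*

*Proof. A family of broken extremals.* Assign an entry mode and a parity to each piece. This determines its exit mode, and the next piece is to be entered in the other mode. At the two ends of a singular arc, the modes must match the adjacent bang arcs. There are finitely many such assignments.

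Modify the shooting equations as follows.

- On entering singular arc $l$, impose $v=0$ and $\zeta_i=\omega_l$.
- On piece $W$, apply $z\mapsto F(Rz,r_W,\eta_W)$ from Lemma 2. For the first piece, $\eta_W:=\omega_l/r_W^2$. For a later piece entered in mode $k'$, $\eta_W:=\zeta_{k'}(z)/r_W^2$.
- Between pieces, apply $z\mapsto\pi_{k'}e^{sX_k}z$, where $k$ is the exit mode and $k'$ is the other mode. We call the switch at $e^{sX_k}z$ a *break*.
- At the end of a terminal arc, apply $z\mapsto e^{sX_k}z$.

Each break, and the terminal end, has its own parameter $s$. The length $r_W$ of the last piece of each singular arc is an unknown. The other lengths are parameters $r'$, close to the corresponding $L_W$.

For $\omega=0$ and $s=0$, this is the system $G_0=0$ with $r_l=\sum_Wr_W$. By (A3), it has a locally unique solution that is smooth in $(\omega,s,r')$.

Put $\vartheta:=|\omega|^{1/2}+|s|$. Starting from $\Sigma$, the function $\varphi$ changes by $O(s^2)$ in time $O(s)$. By Lemma 2(a) and induction over the pieces, every $\eta_W$ is $O(\vartheta^2)$. So are the values of $\varphi$ at the breaks and at a terminal end.

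Repeat the derivation of (12). Each break adds a term $\pm\varphi\,dt$, and a terminal end adds a residual of size $O(|\varphi|)$. Hence

$$d\Big(J-\tfrac16\sum_Wr_W^3\eta_W\Big)=O(\vartheta^2).$$

Integration along the segment from $(0,0,r')$ to $(\omega,s,r')$, which has length $O(\vartheta)$, gives

$$J=\bar J+\tfrac16\sum_Wr_W^3\eta_W+O(\vartheta^3). \tag{15}$$

We also need a relation across a break. Let $z'=\pi_{k'}e^{sX_k}z$ with $z\in\Sigma$. Integrate $d\varphi/dv=v/\hat a_k$ from $z$ to the break, and $d\varphi/dv=v/\hat a_{k'}$ from the break to $z'$. With (4) and (7), this gives

$$(a_ks/c)^2=\bar u_k\,\zeta_k(z)+\bar u_{k'}\,\zeta_{k'}(z'). \tag{16}$$

The coefficients are evaluated at the pin, and each is correct up to a factor $1+o(1)$.

*Proof of (a).* Replace each schedule by a minimizer from Lemma 3, which does not increase $J$, and apply Lemma 4. For each pin in a singular arc, designate the first switch at or after it as a break. The remaining switches of the group form runs on $\Gamma$, one for each piece. The subsequence condition in Lemma 3 shows that their lengths satisfy $N_W\le n_W$.

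Pass to a subsequence with fixed modes and parities. By Lemma 4 and local uniqueness, the schedules belong to the family above, with $\eta_W=N_W^{-2}$, $r_W\to L_W$ and $(\omega,s)\to0$. By (16) and Lemma 2(a) and (d), we have $\vartheta=O(\max_WN_W^{-1})$. Now (15) gives (a).

*Proof of (b).* Fix a compatible assignment. Choose integers $N_W=L_W/(h\beta_W)+O(1)$ with its parities, and fix the parameters $r'$ at the values $L_W$. Put $\omega=h^2\hat\omega$ and $s=h\hat s$. At a terminal end, fix $\hat s=c\beta_W/a_k$.

The functions $\hat\zeta_W:=L_W^2\eta_W/h^2$ extend smoothly to $h=0$. There, $\hat\zeta_W=\hat\omega_l$ on a first piece. For consecutive pieces $W$ and $W'$, (16) becomes

$$(a_k\hat s/c)^2=\bar u_k\hat\zeta_W+\bar u_{k'}\hat\zeta_{W'}.$$

The equations $\hat\zeta_W=\beta_W^2$ thus have a solution with all $\hat s>0$, and their Jacobian there is triangular and invertible. By the implicit function theorem, we can solve $\eta_W=N_W^{-2}$ exactly for small $h$.

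Lemma 2(b) turns this solution into a schedule, and (15) gives its cost. Within a run, $|v|/c=(1+o(1))h\beta_W$ at the switches. At a break, (16) places $|v|/c$ asymptotically between the two neighboring values. Along each short interval of mode $k$, the function $v$ changes sign and moves at speed $a_k$. Since $c/a_k=\bar u_k/\rho$, the bound on the durations follows. □

**Theorem 3** (Price of switching costs and dwell times)**.** *Let (A1)–(A3) hold. Let $\sigma_k=h^3\hat\sigma_k$ and $\underline d_k=h\hat d_k$, with fixed $\hat\sigma_k,\hat d_k\ge0$ and $\hat\sigma_k+\hat d_k>0$. Then the optimal value $\mathcal V_h$ of (P1) satisfies*

$$\lim_{h\to0}\frac{\mathcal V_h-\bar J}{h^2}=\sum_{l=1}^q\int_{\text{singular arc }l}\Big(\frac{\rho^3P_\star^2}{24}+\frac{\hat\sigma_i+\hat\sigma_j}{P_\star}\Big)dt, \tag{17}$$

*where*

$$P_\star(t):=\max\Big\{\frac{(12(\hat\sigma_i+\hat\sigma_j))^{1/3}}{\rho},\ \frac{\hat d_i}{\bar u_i},\ \frac{\hat d_j}{\bar u_j}\Big\}.$$

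*Proof.* The function $P_\star$ is positive and continuous on each singular arc. It minimizes $\rho^3P^2/24+(\hat\sigma_i+\hat\sigma_j)/P$ over $P>0$ subject to $P\ge\hat d_k/\bar u_k$ for $k\in\{i,j\}$.

For the upper bound, fix pins and $\kappa>0$. Apply Lemma 5(b) with $\beta_W=(1+\kappa)\max_W(\rho P_\star)/2$. For small $h$, the resulting schedules satisfy the dwell-time constraints. Their excess total cost, divided by $h^2$, tends to

$$\sum_W\Big(\frac{L_W\beta_W^2}6+\frac{(\hat\sigma_i+\hat\sigma_j)L_W}{2\beta_W}\Big).$$

This is the right-hand side of (17) with $2\beta_W/\rho$ in place of $P_\star$. Refining the pieces and letting $\kappa\to0$ proves the upper bound.

For the lower bound, take feasible schedules whose total cost is within $o(h^2)$ of $\mathcal V_h$. Then $J\to\bar J$, so $u\to\bar u$ weakly-$*$. Fix pins, and let $W$ be a piece bounded by two pins. At least $n_W/2-2$ intervals of each of its two modes lie inside $W$. They cost at least $h^3(\hat\sigma_i+\hat\sigma_j)(n_W/2-2)$, and

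$$h\hat d_k\,(n_W/2-2)\le\int_W\bar u_k\,dt+o(1).$$

Let $\rho_W$ and $u_{k,W}$ be the means of $\rho$ and $\bar u_k$ over $W$. Every limit point of $2|W|/(hn_W)$ is then at least $\max_k\hat d_k/u_{k,W}$. Apply Lemma 5(a) and discard the nonnegative terms of the first and last pieces of each singular arc. This gives

$$\liminf_{h\to0}\frac{\mathcal V_h-\bar J}{h^2}\ge\sum_W|W|\ \min_{P\ge\max_k\hat d_k/u_{k,W}}\Big(\frac{\rho_W^3P^2}{24}+\frac{\hat\sigma_i+\hat\sigma_j}P\Big),$$

where the sum is over the remaining pieces. As the pieces are refined, it converges to the right-hand side of (17). □

## 6 Examples

**A solvable problem.** Let $\dot x_1=-x_1\pm1$ and $\dot x_2=x_1^2/2$, with $x_1(0)=x_1(T)=1/2$, $x_2(0)=0$ and $J=x_2(T)$. Suppose that $D:=T-\ln3>0$.

The relaxed solution descends to $x_1=0$, stays there for time $D$, and ascends. It is unique by strict convexity. We have $p_2=1$, $\dot p_1=p_1-x_1$ and $\varphi=2p_1$. The function $\varphi$ is positive before the singular arc and negative after it, and $a_i=a_j=2$ on the arc. The shooting equations determine, in turn and with nonzero derivatives, the first length, $p_1(0)$, the last length and the singular length. Thus (A1)–(A3) hold, and $L^3=D^3/4$.

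Constancy of the Hamiltonian gives the same value of $|x_1|$ at every switch of $S_N$. The time constraint makes this value $\tanh(D/(2N))$. Direct integration then yields, for large odd $N$,

$$J(S_N)-\bar J=\frac D2-N\tanh\frac D{2N}=\frac{D^3}{24N^2}-\frac{D^5}{240N^4}+\cdots.$$

This agrees with the coefficient and the evenness in Theorem 1. For a small uniform cost $\sigma$, the optimal $N$ is the odd integer nearest to $D/(12\sigma)^{1/3}$, apart from near ties.

**Convex tracking in any dimension.** Consider two modes $\dot x=A_0x+g_k$ with $g:=g_2-g_1\neq0$, a fixed initial state and a free final state. Let $J=\frac12\int(x-x_{\rm ref})^\top Q(x-x_{\rm ref})\,dt$, with $Q$ positive definite and $x_{\rm ref}(t)$ smooth. Append time and cost as states. Then (A1) and (6) hold automatically, and (A2) implies (A3), as we now show.

A kernel vector of $DG_0(\bar\xi)$ gives variations $\delta x,\delta p$ at fixed time, with $\delta x(0)=0$ and $\delta p(T)=0$. The control variation vanishes on bang arcs, and $g\cdot\delta p=0$ on singular arcs. On every arc, therefore,

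$$\frac d{dt}(\delta p\cdot\delta x)=-\delta x^\top Q\,\delta x.$$

At a junction shifted by $\delta\tau$, the variation $\delta p$ is continuous, and $\delta x$ jumps by a nonzero multiple of $g\,\delta\tau$. The product $\delta p\cdot\delta x$ jumps by $-|v|\,\delta\tau^2$ between two bang arcs, and by zero at the other junctions. Summing over $[0,T]$ gives $\delta x=0$. Hence every $\delta\tau$ vanishes and $\delta p=0$, and the remaining components of the kernel vector vanish with them. For this class, only the arc structure (A2) has to be checked.

## 7 Conclusions

Under (A1)–(A3), the low-cost critical points of switching times optimization are indexed by one integer for each singular arc. For small switching costs, those integers can be read from the relaxed solution, and global optimization reduces to finitely many regular systems of fixed size.

The thresholds $\delta$ and $N_0$ are not explicit, and nothing is claimed about critical points above the level $\bar J+\delta$. For active dwell times we have found the leading term of the value, but have not classified the critical points. We have also not verified the assumptions for the Lotka–Volterra instance in [8]. Singular arcs of higher order, and arcs mixing three or more modes, remain open.

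## References

[1] A. A. Agrachev, G. Stefani, and P. Zezza. Strong optimality for a bang-bang trajectory. *SIAM Journal on Control and Optimization*, 41(4):991–1014, 2002.

[2] G. Alberti and S. Müller. A new approach to variational problems with multiple scales. *Communications on Pure and Applied Mathematics*, 54(7):761–825, 2001.

[3] M. S. Aronna, J. F. Bonnans, and P. Martinon. A shooting algorithm for optimal control problems with singular arcs. *Journal of Optimization Theory and Applications*, 158:419–459, 2013.

[4] L. T. Brady, C. L. Baldwin, A. Bapat, Y. Kharkov, and A. V. Gorshkov. Optimal protocols in quantum annealing and QAOA problems. arXiv:2003.08952, 2020.

[5] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat. Regularization of chattering phenomena via bounded variation controls. *IEEE Transactions on Automatic Control*, 63(7):2046–2060, 2018.

[6] I. Capuzzo Dolcetta and L. C. Evans. Optimal switching for ordinary differential equations. *SIAM Journal on Control and Optimization*, 22(1):143–161, 1984.

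[7] Y. Chitour, F. Jean, and E. Trélat. Singular trajectories of control-affine systems. *SIAM Journal on Control and Optimization*, 47(2):1078–1095, 2008.

[8] A. De Marchi. Constrained and sparse switching times optimization via augmented Lagrangian proximal methods. In *2020 American Control Conference (ACC)*, pages 3633–3638, 2020.

[9] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, second edition, 2006.

[10] I. Kupka. Geometric theory of extremals in optimal control problems: I. The fold and Maxwell case. *Transactions of the American Mathematical Society*, 299(1):225–243, 1987.

[11] V. F. Lazutkin. The existence of caustics for a billiard problem in a convex domain. *Mathematics of the USSR-Izvestiya*, 7(1):185–214, 1973.

[12] S. Marvizi and R. Melrose. Spectral invariants of convex planar regions. *Journal of Differential Geometry*, 17(3):475–502, 1982.

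[13] R. B. Melrose. Equivalence of glancing hypersurfaces. *Inventiones Mathematicae*, 37:165–191, 1976.

[14] S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calculus of Variations and Partial Differential Equations*, 1:169–204, 1993.

[15] S. Sager. *Numerical methods for mixed-integer optimal control problems*. PhD thesis, University of Heidelberg, 2005.

[16] S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 133:1–23, 2012.

[17] H. Whitney. Differentiable even functions. *Duke Mathematical Journal*, 10:159–160, 1943.

[18] C. Zeile, N. Robuschi, and S. Sager. Mixed-integer optimal control under minimum dwell time constraints. *Mathematical Programming*, 188:653–694, 2021.
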